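# Minimax Rates for Quantile Regression with ℓ₁-regularization and Gaussian Kernels of Several Widths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi, Huang, Tian and Suykens derived learning rates for ℓ₁-regularized quantile regression with a Gaussian kernel. They assumed a Sobolev target, a square integrable input density, a quantile of $p$-average type $q$ and a moment condition. We determine the minimax exponent under these hypotheses for every smoothness $s>0$ and all $p$ and $q$. It is always strictly larger than theirs. It is attained up to logarithms, with no moment condition, by an ℓ₁-regularized expansion in Gaussians of several widths. In dimension $n$ the estimator is a linear program when $s\ge n/2$. For rougher targets it solves a min-max problem, and the linear program still improves the earlier rate. We also prove that, for $p=\infty$ and $q\le2$, no polynomial tuning of the single-width algorithm improves its known exponent.

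**Key words and phrases.** Quantile regression, ℓ₁-regularization, Gaussian kernels, Minimax rates, Heavy tails

**AMS Subject Classification Numbers:** 68T05, 62G08, 62C20

## 1 Introduction

This paper asks how fast a conditional quantile can be learned by ℓ₁-regularized Gaussian expansions. Let $X\subset\mathbb R^n$ be compact and let $\rho$ be a Borel probability measure on $Z=X\times\mathbb R$ with marginal $\rho_X$. For a fixed $\tau\in(0,1)$, a *conditional $\tau$-quantile function* $f_\rho^\tau$ satisfies
$$\rho((-\infty,f_\rho^\tau(x)]\,|\,x)\ge\tau,\qquad \rho([f_\rho^\tau(x),\infty)\,|\,x)\ge1-\tau .$$
It is to be estimated from an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ drawn from $\rho$. We write $\mathbb E$ for expectation and $\mathbb E_{\mathbf z}$ for the sample mean.

Let $L_\tau(u)=\max\{(1-\tau)u,-\tau u\}$ be the pinball loss and let $K^\sigma(x,u)=\exp\{-|x-u|^2/(2\sigma^2)\}$. Shi, Huang, Tian and Suykens [13] studied the estimator $f_{\mathbf z,\lambda,\sigma}=\sum_i\alpha_iK^\sigma(\cdot,x_i)$ whose coefficients solve
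$$\min_{\alpha\in\mathbb R^m}\ \frac1m\sum_{l=1}^mL_\tau\Big(\sum_{i=1}^m\alpha_iK^\sigma(x_l,x_i)-y_l\Big)+\lambda\sum_{i=1}^m|\alpha_i| .\tag{1.1}$$
They assume that $f_\rho^\tau$ extends to a function in $H^s(\mathbb R^n)\cap L^\infty(\mathbb R^n)$, that $\rho_X$ has a density in $L^2$, that $\rho$ has a quantile of $p$-average type $q$, and that the conditional moments of $y$ grow at most factorially. Put
$$D=\frac ns,\qquad r=\frac{pq}{p+1}\quad(r=q\text{ if }p=\infty).$$
Their Theorem 2 treats $X$ in the unit ball. For any $\epsilon>0$ it bounds the error in $L^r_{\rho_X}$ by $\mathcal O(m^{\epsilon-1/\Gamma_0})$, where
$$\Gamma_0=qD+2q-\min\{2,r\}.\tag{1.2}$$
Their Theorem 1, for general $X$, has the larger number $2(n+1)/s$ in place of $D$.

The exponent (1.2) is also the one obtained by Eberts and Steinwart [4] for regularization in a Gaussian RKHS; see also Xiang [19]. For $q=2$, the paper [4] reaches the classical exponent $s/(2s+n)$ under an additional upper bound on the conditional density. Optimal rates for neural networks [12] likewise use boundedness conditions on the densities. Padilla and Chatterjee [11] need neither an upper bound nor moments; they treat $q=2$ and signals of bounded variation on a grid.

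The closest result under the present noise condition is due to Steinwart and Christmann [14]. For bounded outputs and $s>n/2$, their analysis of regularization in $H^s$ itself gives the rate $m^{-1/\Gamma_1}$ with $\Gamma_1=2q-\min\{2,r\}(1-D/2)$.

We show that the optimal exponent under the hypotheses of [13] is $1/\Gamma$, where
$$\Gamma=\max\{\,2q-r,\ \ 2q-2+D,\ \ q(D-1)+1\,\}.\tag{1.3}$$
One has $\Gamma<\Gamma_0$ for all parameters. In the range $s>n/2$, one has $\Gamma=\Gamma_1$ if $r\ge2$ and $\Gamma<\Gamma_1$ if $r<2$.

The difficulty is that the noise condition permits atoms at the quantile. There an approximation error $u$ costs risk of order $u$, while elsewhere it may cost only $u^q$. A risk minimizer can therefore accept large errors in one region to remove small errors in another. Theorem 3 shows that (1.1) does so, and hence the algorithm has to be changed. We use Gaussians of all dyadic widths. For rough targets we also disregard small differences when two candidates are compared.

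Several of our tools have a history. Approximation by Gaussians of many widths is studied in [6]. Empirically weighted ℓ₁-penalties with Lipschitz losses are analyzed in [16]. Estimation by pairwise comparison goes back to Le Cam and Birgé. Our min-max form follows [1], and declaring a draw between nearby candidates appears in [10]; we declare draws separately at each input point. The last of our minimax lower bounds uses moment matching and Poissonization, in the manner of [9, 18].

Section 2 states the results. Section 3 reduces the upper bound to a concentration estimate, which is proved in Section 4. Section 5 proves the minimax lower bound and Section 6 lists open questions. The Appendix treats algorithm (1.1).

## 2 Main Results

We begin with the projection operator and the hypotheses on $\rho$.

**Definition 1.** For $B\ge0$ let $\pi_B(v)=\max\{-B,\min\{v,B\}\}$. It acts on functions pointwise.

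**Definition 2.** Let $p\in(0,\infty]$ and $q>1$. We say that $\rho$ has a *$\tau$-quantile of $p$-average type $q$* if there is $\gamma:X\to(0,1]$ with $1/\gamma\in L^p_{\rho_X}$ such that, for almost every $x$, with $t^*=f_\rho^\tau(x)$,
$$\min\big\{\rho((t^*-u,t^*)|x),\ \rho((t^*,t^*+u)|x)\big\}\ge\gamma(x)u^{q-1},\qquad0<u\le1.\tag{2.1}$$

This is equivalent to Definition 2 of [13], with $\gamma(x)=b_xa_x^{q-1}$ in the notation used there. No distribution satisfies that definition with $q=1$, so nothing is lost by taking $q>1$.

**Definition 3.** For $A\ge1$, the class $\mathscr P_A$ consists of all $\rho$ such that

- (2.1) holds with $\|1/\gamma\|_{L^p_{\rho_X}}\le A$;
- $f_\rho^\tau=F$ $\rho_X$-almost everywhere, where $\|F\|_{H^s(\mathbb R^n)}\le A$ and $\|F\|_{L^\infty(\mathbb R^n)}\le A$;
- $\rho_X$ has a density $h$ with $\|h\|_{L^2(X)}\le A$.

Every distribution covered by Theorem 1 or 2 of [13] lies in some $\mathscr P_A$. We write $\|\cdot\|_r$ for the (quasi-)norm of $L^r_{\rho_X}$.

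We now describe the estimator. Let $m\ge3$, $0<\delta<1$ and $\Lambda=\log(m/\delta)$. The tuning parameters are an accuracy $t\in(0,1)$ and a tolerance $\zeta\in\{0,t\}$. Let $J$ be the least integer with $2^{-Js}\le t^q$. For $0\le j\le J$ put
$$I_j=\{u\in2^{-j}\Lambda^{-1}\mathbb Z^n:\operatorname{dist}(u,X)\le2^{-j}\Lambda\},\qquad\phi_{j,u}=K^{2^{-j}}(\cdot,u).$$
A coefficient array $\alpha=(\alpha_j)_{j\le J}$, with $\alpha_j\in\mathbb R^{I_j}$, defines $f_\alpha=\sum_{j,u}\alpha_{j,u}\phi_{j,u}$. Set
$$\lambda_j=t^q2^{j(s-n/2)}\ \text{ if }D<2,\qquad\lambda_j=m^{-1/2}\ \text{ if }D\ge2 .$$
The regularizer is
$$\Omega_{\mathbf z}(\alpha)=\Lambda^3\sum_{j=0}^J\lambda_j\sum_{u\in I_j}\Big(\mathbb E_{\mathbf z}\phi_{j,u}+2^{-jn}+\frac{\Lambda^2}m\Big)^{1/2}|\alpha_{j,u}|+\chi\max_j\lambda_j\|\alpha_j\|_* .\tag{2.2}$$
Here $\|v\|_*=\max_{S\ne\emptyset}|S|^{-1/2}\sum_{u\in S}|v_u|$. We take $\chi=1$ if $r<1<D<2$, and $\chi=0$ otherwise. Outside that one range, (2.2) is a weighted ℓ₁-norm.

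To compare two predictions $a$ and $b$, we first move each of them towards the other by at most $\zeta$:
$$\Delta_\zeta(a,b;y)=L_\tau(a-e-y)-L_\tau(b+e-y),\qquad e=\pi_\zeta\big((a-b)/2\big).$$
This function is antisymmetric in $(a,b)$, is 1-Lipschitz in $a$, and vanishes when $|a-b|\le2\zeta$. Define
$$T_{\mathbf z}(\alpha,\alpha')=\mathbb E_{\mathbf z}\Delta_\zeta\big(f_\alpha(x),f_{\alpha'}(x);\pi_\Lambda(y)\big)+\Omega_{\mathbf z}(\alpha)-\Omega_{\mathbf z}(\alpha').$$
The estimator is $\hat f_{\mathbf z}=f_{\hat\alpha}$ for any
$$\hat\alpha\in\arg\min_\alpha\ \sup_{\alpha'}T_{\mathbf z}(\alpha,\alpha').\tag{2.3}$$
The supremum is finite because $\Delta_\zeta(a,b;y)\le|a-y|+\zeta$. It is Lipschitz in $\alpha$ and at least $\Omega_{\mathbf z}(\alpha)-\Lambda-\zeta$, so a minimizer exists.

For $\zeta=0$, problem (2.3) is just
$$\min_\alpha\ \frac1m\sum_{i=1}^mL_\tau\big(f_\alpha(x_i)-\pi_\Lambda(y_i)\big)+\Omega_{\mathbf z}(\alpha).\tag{2.4}$$
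This is a linear program. That remains true when $\chi=1$, since the sum of the $k$ largest $|v_u|$ equals $\min_b\{kb+\sum_u(|v_u|-b)_+\}$. With the tuning below, (2.4) uses $\mathcal O(\Lambda^{2n}m)$ Gaussians.

**Theorem 1.** *Let $X\subset\mathbb R^n$ be compact, $s>0$, $p\in(0,\infty]$, $q>1$ and $\rho\in\mathscr P_A$. Take $t=m^{-1/\Gamma}$, with $\Gamma$ given by (1.3). Take $\zeta=0$ if $s\ge n/2$, and $\zeta=t$ otherwise. Then, with confidence $1-\delta$,*
$$\|\pi_A(\hat f_{\mathbf z})-f_\rho^\tau\|_r\le C\Big(\log\frac m\delta\Big)^Ct,\tag{2.5}$$
*where $C$ depends only on $X,n,s,p,q,A$. If $s<n/2$, then (2.5) also holds for the linear program (2.4) with $t=m^{-1/(qD)}$.*

The same bound follows for $\pi_M(\hat f_{\mathbf z})$ whenever $|f_\rho^\tau|\le M\le A$. Since $qD<\Gamma_0$, the linear program alone gains a power of $m$ over [13] for all $s,p,q$. For $p=\infty$ and $q=2$, the exponents of $1/m$ in the $L^2_{\rho_X}$ error are as follows.

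| Result | Exponent |
|---|---|
| [13, Theorem 1] | $s/(2s+4n+4)$ |
| [13, Theorem 2] | $s/(2s+2n)$ |
| Theorem 1, $s\ge n/3$ | $s/(2s+n)$ |
| Theorem 1, $s<n/3$ | $s/(2n-s)$ |

No estimator has a better exponent, even for bounded outputs.

**Theorem 2.** *Let $X$ have nonempty interior and let $A$ be sufficiently large. Let $\epsilon=0$ if $s\ge n/3$, and let $\epsilon>0$ be arbitrary otherwise. There is $c>0$ such that*
$$\liminf_{m\to\infty}\ \inf_{f_{\mathbf z}}\ \sup_{\rho\in\mathscr P_A}\operatorname{Prob}\big\{\|f_{\mathbf z}-f_\rho^\tau\|_r\ge c\,m^{-1/\Gamma-\epsilon}\big\}\ge\frac18,$$
*where the infimum is over all estimators. The supremum may be restricted to distributions with $|y|\le3$.*

The next theorem explains why we depart from (1.1).

**Theorem 3.** *Let $p=\infty$, let $X$ have nonempty interior and let $A$ be sufficiently large. Let $\sigma$ and $\lambda$ be any fixed negative powers of $m$. For each $\epsilon>0$ there are $\rho_m\in\mathscr P_A$, with $|y|\le2$ and $|f^\tau_{\rho_m}|\le1$, such that with probability tending to one every solution of (1.1) satisfies*
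$$\|\pi_B(f_{\mathbf z,\lambda,\sigma})-f_{\rho_m}^\tau\|_q\ge m^{-\frac1{q(D+1)}-\epsilon}\qquad\text{for all }B\ge1 .$$

For $p=\infty$ and $q\le2$ we have $q(D+1)=\Gamma_0$. In this range the exponent of [13, Theorem 2] is thus sharp for algorithm (1.1), and that algorithm is not minimax optimal.

We close the section with an example that contains the Gaussian model of [13, Proposition 1].

**Proposition 1.** *Let $X$ be a compact Lipschitz domain with the uniform distribution, and let $f\in H^s(X)$ with $s>n/2$. Let $y=f(x)+\sigma_xW$, where $0<\sigma_x\le1$ and $W$ is a standard normal or Cauchy variable independent of $x$. For $\tau=1/2$, $p=\infty$, $q=2$ and $t=m^{-s/(2s+n)}$, and for $A$ large enough, the linear program (2.4) satisfies*
$$\|\pi_A(\hat f_{\mathbf z})-f\|_2\le C\Big(\log\frac m\delta\Big)^Cm^{-\frac s{2s+n}}$$
*with confidence $1-\delta$.*

**Remark 1.** As in [13], the tuning uses $s,p,q$. Ours also uses $\delta$; the choice $\delta=1/m$ eventually serves every fixed confidence level. For $\zeta>0$ problem (2.3) need not be convex, and we do not claim an efficient algorithm for it.

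## 3 Framework of Convergence Analysis

In Sections 3 and 4, $C$ denotes constants depending only on $X,n,s,p,q,A$, and $a\preceq b$ means $a\le C\Lambda^Cb$. All the tunings in Theorem 1 satisfy
$$m^{-1}\le t^\Gamma\le t^q,\qquad\text{and}\qquad m^{-1}\le t^{qD}\ \text{ if }\zeta=0 .\tag{3.1}$$
Indeed, $\Gamma\ge2q-r\ge q$. Moreover $qD\le\Gamma$ for $D\le2$, and $qD\ge\Gamma$ for $D\ge2$.

The left side of (2.5) is at most $2A$, and $t\ge1/m\ge e^{-\Lambda}$. We may therefore assume that $\Lambda$ exceeds any given constant. We shall use the bounds
$$J\le C\Lambda,\qquad2^{Js}\le2^st^{-q},\qquad|I_j|\preceq2^{jn}\le e^{C\Lambda}.$$
Comparison with an integral shows that the sum of $K^{2^{-j}}(x,u)$ over the whole lattice $2^{-j}\Lambda^{-1}\mathbb Z^n$ is at most $(4\Lambda)^n$. Hence
$$\|f_\alpha\|_\infty\le\Pi\max_{j,u}|\alpha_{j,u}|,\qquad\Pi:=(J+1)(4\Lambda)^n\preceq1 .\tag{3.2}$$
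Let $\mu_{j,u}=\mathbb E\phi_{j,u}$. Let $\Omega$ be the deterministic norm obtained from (2.2) by replacing $\mathbb E_{\mathbf z}\phi_{j,u}$ with $\mu_{j,u}$.

We first construct a comparison function. A positive tolerance lets us discard its small coefficients.

**Lemma 1.** *There is an array $\alpha^0$ such that $f_0=f_{\alpha^0}$ and $e_0=(|f_0-f_\rho^\tau|-\zeta)_+$ satisfy*
$$\sup_X|f_0|\le C,\qquad\mathbb Ee_0\le Ct^q,\qquad\Omega(\alpha^0)\preceq t^q .$$

*Proof.* Fix a smooth even $\vartheta:\mathbb R^n\to[0,1]$ that equals 1 for $|\xi|\le1/2$ and 0 for $|\xi|\ge1$. Let $S_jF$ have Fourier transform $\vartheta(2^{-j}\xi)\widehat F(\xi)$. Put $F_0=S_0F$ and $F_j=S_jF-S_{j-1}F$. Then
$$\|S_JF\|_\infty\le C,\qquad\|F-S_JF\|_{L^2}\le Ct^q,\qquad\|F_j\|_{L^2}\le C2^{-js}.$$

Fix $j$, and write $\sigma=2^{-j}$ and $b=\sigma/\Lambda$. Define $G$ by $\widehat G=e^{\sigma^2|\xi|^2/2}\widehat F_j$, so that $\|G\|_{L^2}\le C2^{-js}$. For $u\in b\mathbb Z^n$ put $a_{j,u}=(2\pi)^{-n/2}\Lambda^{-n}G(u)$.

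The support of $\widehat G$ lies in $\{|\xi|\le1/\sigma\}$, and $1/\sigma<\pi/b$. The series $b^n\sum_uG(u)e^{-iu\cdot\xi}$ is the Fourier series of the periodization of $\widehat G$. Parseval's identity gives $b^n\sum_uG(u)^2=\|G\|_{L^2}^2$, and so
$$\|a_j\|_{\ell_2}\le C2^{j(n/2-s)}.\tag{3.3}$$
Also, $\sum_ua_{j,u}K^\sigma(\cdot,u)$ has Fourier transform
$$e^{-\sigma^2|\xi|^2/2}\sum_{k\in\mathbb Z^n}\widehat G(\xi-2\pi k/b).$$
The term $k=0$ is $\widehat F_j$. On the support of any other term, $\sigma|\xi|\ge5\Lambda|k|$. Those terms therefore contribute at most $C2^{jn/2}e^{-\Lambda^2}$ to the function in the uniform norm. By the Cauchy–Schwarz inequality, deleting the centers outside $I_j$ changes the function on $X$ by at most $C2^{jn/2}(4\Lambda)^{n/2}e^{-\Lambda^2/4}$. Summing over $j$, the remaining array $a$ satisfies
$$\sup_X|f_a-S_JF|\le e^{C\Lambda-\Lambda^2/4}\le t^q .$$

Obtain $\alpha^0$ from $a$ by setting to zero all entries of modulus less than $\zeta/\Pi$. By (3.2), $|f_0-f_a|\le\zeta$. This proves the first assertion. It also gives the second, since $\mathbb Ee_0\le\int_X|f_a-F|h\le Ct^q$.

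It remains to bound $\Omega(\alpha^0)$. If $\chi=1$, the last term of (2.2) is at most $Ct^q$, by (3.3) and $\|\cdot\|_*\le\|\cdot\|_{\ell_2}$. Next,
$$\sum_u\mu_{j,u}^2\le\sum_u\int_{\mathbb R^n}\phi_{j,u}\int_X\phi_{j,u}h^2\preceq2^{-jn},$$
so $\sum_u(\mu_{j,u}+2^{-jn})^2\preceq2^{-jn}$. Let $N_j$ count the nonzero entries of $\alpha_j^0$, and put $v=2^{js}\in[1,2^st^{-q}]$. By Hölder's inequality with exponents $2,4,4$, the contribution of level $j$ to the sum in $\Omega(\alpha^0)$ is
$$\preceq\lambda_jv^{D/2-1}\big\{(N_jv^{-D})^{1/4}+(N_j/m)^{1/2}\big\}.\tag{3.4}$$

Suppose $\zeta=0$. Then $N_j\preceq v^D\preceq m$ by (3.1), so (3.4) is $\preceq\lambda_jv^{D/2-1}$. This equals $t^q$ if $D<2$. If $D\ge2$, it is at most $Cm^{-1/2}t^{q-qD/2}\le Ct^q$.

Suppose $\zeta=t$, so that $D>2$. By (3.3), $N_j\preceq v^D\min\{1,(tv)^{-2}\}$. The square of the first term of (3.4) is
$$\preceq m^{-1}v^{D-2}\min\{1,(tv)^{-1}\}\le Cm^{-1}\max\{t^{2-D},\,t^{-1-q(D-3)}\}\le Ct^{2q}.$$
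The second term is
$$\preceq\frac{v^{D-2}}{mt}\le Cm^{-1}t^{-1-q(D-2)}\le Ct^q .$$
In both displays the last step uses (1.3) and (3.1). Summing over the $J+1$ levels finishes the proof. □

For $z=(x,y)$ and $v\in\mathbb R$ put
$$\ell(z,v)=\Delta_\zeta\big(f_0(x)+v,f_0(x);\pi_\Lambda(y)\big).$$
This function is 1-Lipschitz in $v$ and vanishes at $v=0$. Choose $U\in[4\Lambda,8\Lambda)$ such that $Ut^{-q}$ is a power of 2. Since $|f_0|\le C$ and $|\pi_\Lambda(y)|\le\Lambda$, the function $\ell(z,\cdot)$ increases on $[U,\infty)$ and decreases on $(-\infty,-U]$. Thus
$$\ell(z,v)\ge\ell(z,\pi_U(v)).\tag{3.5}$$
For an array $\beta$ define
$$\xi_\beta(z)=\ell\big(z,\pi_U(f_\beta(x))\big),\qquad g_\beta=\big(\min\{|f_\beta|,U\}-2\zeta\big)_+ .$$
The next proposition is a version of the self-calibration inequality of [14] in which only $e_0$ is charged as approximation error.

**Proposition 2.** *With $c_U=(qAU^{q-1})^{-1}$, every $\beta$ satisfies $\mathbb E\xi_\beta\ge c_U\|g_\beta\|_r^q-\mathbb Ee_0$.*

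*Proof.* Fix $x$ and write $t^*=f_\rho^\tau(x)$, $g=g_\beta(x)$ and $e=e_0(x)$. The function
$$\Psi(v)=\rho(\{\pi_\Lambda(y)<t^*+v\}|x)-\tau$$
is nondecreasing and has oscillation at most 1. Since $\Lambda>A+1$, condition (2.1) gives
$$\min\{\Psi(v),-\Psi(-v)\}\ge\gamma(x)\min\{v,1\}^{q-1}\ge\gamma(x)(v/U)^{q-1},\qquad0<v\le U .$$
If $f_\beta(x)>2\zeta$, then
$$\mathbb E(\xi_\beta|x)=\int_0^g\Psi(f_0(x)-t^*+\zeta+v)\,dv\ge\int_0^g\Psi(v-e)\,dv\ge\int_0^g\Psi(v)\,dv-e .$$
The last step holds because $\int_{g-e}^g\Psi-\int_{-e}^0\Psi\le e$. Therefore
$$\mathbb E(\xi_\beta|x)\ge\frac{\gamma(x)g^q}{qU^{q-1}}-e .$$
The case $f_\beta(x)<-2\zeta$ is symmetric, and in the remaining case $\xi_\beta=g=0$. Now integrate over $x$ and use Hölder's inequality in the form $\|g_\beta\|_r^q\le\|1/\gamma\|_p\,\mathbb E(\gamma g_\beta^q)$. □

To state the error decomposition, put
$$\Phi(\beta)=c_U\|g_\beta\|_r^q+\tfrac12\Omega(\beta),\qquad\mathscr S=\sup_\beta\big\{(\mathbb E-\mathbb E_{\mathbf z})\xi_\beta-\tfrac12\Phi(\beta)\big\}.$$

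**Proposition 3.** *If $\frac12\Omega\le\Omega_{\mathbf z}\le2\Omega$, then*
$$\Phi(\hat\alpha-\alpha^0)\le4\mathscr T,\qquad\text{where }\ \mathscr T=\mathscr S+\mathbb Ee_0+4\Omega(\alpha^0).$$

*Proof.* By (3.5), the triangle inequality and Proposition 2, every $\beta$ satisfies
$$T_{\mathbf z}(\alpha^0+\beta,\alpha^0)\ge\mathbb E_{\mathbf z}\xi_\beta+\Omega_{\mathbf z}(\beta)-2\Omega_{\mathbf z}(\alpha^0)\ge\tfrac12\Phi(\beta)-\mathscr T .\tag{3.6}$$
As $T_{\mathbf z}$ is antisymmetric, it follows that $\sup_{\alpha'}T_{\mathbf z}(\alpha^0,\alpha')\le\mathscr T$. By (2.3), we then have $T_{\mathbf z}(\hat\alpha,\alpha^0)\le\mathscr T$. Apply (3.6) with $\beta=\hat\alpha-\alpha^0$. □

## 4 Concentration Estimates

It remains to compare $\Omega_{\mathbf z}$ with $\Omega$ and to bound $\mathscr S$. Besides symmetrization and contraction [2, Chapter 11], we use two standard facts about functions with $|\xi|\le b$ and $\mathbb E\xi^2\le v$.

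* **Bernstein's inequality** [2, Chapter 2]. The probability that $|(\mathbb E-\mathbb E_{\mathbf z})\xi|>u$ is at most $2\exp\{-mu^2/(2v+4bu/3)\}$. The expected maximum of $N$ such deviations is at most $C\{\sqrt{v\log(2N)/m}+b\log(2N)/m\}$.
* **Talagrand's inequality** [3]. Let $V$ be the supremum of $(\mathbb E-\mathbb E_{\mathbf z})\xi$ over a separable class of such functions. With confidence $1-e^{-H}$, one has $V\le2\mathbb EV+C\{\sqrt{vH/m}+bH/m\}$.

The classes below are separable, since they depend continuously on finitely many parameters.

### 4.1 Bounding the weights

**Lemma 2.** *With confidence $1-\delta/2$, we have $\frac12\Omega\le\Omega_{\mathbf z}\le2\Omega$.*

*Proof.* We have $0\le\phi_{j,u}\le1$ and $\mathbb E\phi_{j,u}^2\le\mu_{j,u}$. By Bernstein's inequality,
$$|\mathbb E_{\mathbf z}\phi_{j,u}-\mu_{j,u}|\le\tfrac12(\mu_{j,u}+\Lambda^2/m)$$
except with probability $2e^{-\Lambda^2/11}$. There are at most $e^{C\Lambda}$ pairs $(j,u)$, and $\delta\ge e^{-\Lambda}$. A union bound completes the proof. □

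### 4.2 Bounding $\mathscr S$

Call a level $j$ *fine* if $\lambda_j\ge m^{-1/2}$, and *coarse* otherwise. Coarse levels occur only if $D<2$. They satisfy
$$2^{js}<1/t,\tag{4.1}$$
since otherwise $\lambda_j\ge t^{q-1+D/2}\ge m^{-1/2}$ by (3.1). On the fine levels the penalty dominates the noise, in the following sense.

**Lemma 3.** *Let $\mathscr W$ be a set of functions $f_\beta$, where $\beta$ is supported on the fine levels and $\Omega(\beta)\le2Rt^q$. Let $\psi(z,v)$ be 2-Lipschitz in $v$. Suppose that, for each $w\in\mathscr W$, the function $\psi_w(z)=\psi(z,w(x))$ satisfies $|\psi_w|\le b$ and $\rho\{\psi_w\ne0\}\le\eta$. Then, with confidence $1-e^{-H}$,*
$$\sup_{w\in\mathscr W}(\mathbb E-\mathbb E_{\mathbf z})\psi_w\le C\Big\{\Lambda^{-5/2}Rt^q+b\sqrt{\frac{\eta H}m}+\frac{bH}m\Big\}.$$

*Proof.* Let $\varepsilon_i$ be independent random signs. By symmetrization and contraction, the expected supremum is at most
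$$4\,\mathbb E\sup_w\frac1m\sum_i\varepsilon_iw(x_i)\le\frac{8Rt^q\sqrt m}{\Lambda^3}\,\mathbb E\max_{j,u}\Big|\frac1m\sum_i\frac{\varepsilon_i\phi_{j,u}(x_i)}{(\mu_{j,u}+\Lambda^2/m)^{1/2}}\Big| .$$
The summands on the right have variance at most 1 and modulus at most $\sqrt m/\Lambda$. The expected maximum is therefore at most $C\sqrt{\Lambda/m}$. Talagrand's inequality with $v=b^2\eta$ gives the claim. □

The coarse levels are handled by chaining. Each link of the chain is arranged to vanish where $|f_\beta|$ is smaller than the scale of that link. This replaces the variance-expectation bound used in [13, 14].

**Proposition 4.** *With confidence $1-\delta/2$, we have $\mathscr S\preceq t^q$.*

*Proof.* Let $R$ be a power of 2 in $[1,8Ut^{-q}]$, and put $\mathscr B_R=\{\beta:\Phi(\beta)\le Rt^q\}$. We claim that, with confidence $1-C\Lambda e^{-\Lambda^2}$,
$$\sup_{\beta\in\mathscr B_R}(\mathbb E-\mathbb E_{\mathbf z})\xi_\beta\le\big(R/8+C\Lambda^CR^a\big)t^q,\tag{4.2}$$
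where $a\in[0,1)$ depends only on $D,p,q$.

The proposition follows from this claim. There are at most $C\Lambda$ values of $R$, so (4.2) holds for all of them with confidence $1-\delta/2$. If $\Phi(\beta)\ge4U$, then $(\mathbb E-\mathbb E_{\mathbf z})\xi_\beta\le2U\le\Phi(\beta)/2$. Otherwise take the least $R$ with $\beta\in\mathscr B_R$. Then $\Phi(\beta)\ge(R-1)t^q/2$. Hence
$$\mathscr S\le t^q\sup_{R\ge1}\big(1/4-R/8+C\Lambda^CR^a\big)\preceq t^q .$$

If $D\ge2$, all levels are fine and $m^{-1/2}\le t^q$. Then (4.2) follows from Lemma 3 with $\psi(z,v)=\ell(z,\pi_U(v))$, $b=U$, $\eta=1$ and $H=\Lambda^2$. From now on let $D<2$, so that $\zeta=0$.

*Step 1: rounding.* Put $b_i=2^it^q$ for $0\le i\le k$, where $2b_k=U$. Note that $k\le C\Lambda$. For $\beta\in\mathscr B_R$, let $w$ be the part of $f_\beta$ coming from the fine levels. Let $v_i$ be the part coming from the coarse levels, after each coefficient is rounded towards zero to a multiple of $b_i/\Pi$. By (3.2),
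$$|v_i+w-f_\beta|\le b_i .\tag{4.3}$$

From $\Omega(\beta)\le2Rt^q$ we get $\|\beta_j\|_{\ell_1}\le2R2^{j(n-s)}$. If $\chi=1$, we also get $\|\beta_j\|_*\le2R2^{j(n/2-s)}$. A vector $v$ has at most $\min\{\|v\|_{\ell_1}/b,\ \|v\|_*^2/b^2\}$ entries of modulus at least $b$. So the number of coefficients of level $j$ that survive the rounding is
$$\preceq2^{jn}\min\Big\{1,\Big(\frac R{b_i2^{js}}\Big)^{1+\chi}\Big\}.$$

Put $\nu_0=\min\{D,1+\chi\}$. By (4.1), this count is $\preceq t^{-D}(Rt/b_i)^\nu$ for every $\nu\in[0,\nu_0]$. Each surviving coefficient has at most $e^{C\Lambda}$ possible positions and values. Let $H_i$ be $\Lambda^2$ plus the logarithm of the number of pairs $(v_i,v_{i+1})$ that arise from $\mathscr B_R$. Since $t^{-D}(Rt/b_i)^\nu\ge U^{-2}$, we obtain
$$H_i\preceq t^{-D}(Rt/b_i)^\nu,\qquad0\le\nu\le\nu_0 .\tag{4.4}$$

*Step 2: the chain.* Define
$$\ell_i(z,v)=\ell(z,\pi_U(v))-\ell(z,\pi_{2b_i}(v)).$$
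This function is 1-Lipschitz in $v$ and vanishes for $|v|\le2b_i$. Moreover $|\ell_i-\ell_{i+1}|\le2b_i$ and $\ell_k=0$. For $i<k$ put
$$\psi_i(z,v)=\ell_i(z,v_i(x)+v)-\ell_{i+1}(z,v_{i+1}(x)+v).$$
By (4.3) and telescoping,
$$\Big|\xi_\beta(z)-\sum_{i<k}\psi_i(z,w(x))\Big|\le3t^q,\qquad|\psi_i|\le5b_i .$$
Furthermore, $\psi_i(z,w(x))=0$ whenever $|f_\beta(x)|\le b_i$.

Let $r'=\min\{r,2-\nu_0\}>0$. On $\mathscr B_R$ we have $\|g_\beta\|_{r'}\le\|g_\beta\|_r\preceq R^{1/q}t$. Markov's inequality gives
$$\eta_i:=\sup_{\beta\in\mathscr B_R}\rho_X\{|f_\beta|>b_i\}\preceq(R^{1/q}t/b_i)^{r'}.\tag{4.5}$$
For each $i$ and each pair $(v_i,v_{i+1})$, apply Lemma 3 to $\psi_i$ with $H=H_i$. Here $\mathscr W$ is the set of fine parts of those $\beta\in\mathscr B_R$ that produce the pair. By a union bound, with confidence $1-ke^{-\Lambda^2}$ the left side of (4.2) is at most
$$6t^q+Ck\Lambda^{-5/2}Rt^q+C\sum_{i<k}\Big(b_i\sqrt{\frac{\eta_iH_i}m}+\frac{b_iH_i}m\Big).\tag{4.6}$$

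*Step 3: the exponents.* The second term of (4.6) is at most $Rt^q/8$ for large $\Lambda$.

We have $r'+\nu_0=\min\{2,r+D\}$. This is clear if $\nu_0=D$. Otherwise $\chi=0$ and $1<D<2$, so $r\ge1$ and both sides equal 2. Use (4.5), (4.4) with $\nu=\nu_0$, and $b_i\le U$. Together with (3.1), these give
$$b_i\sqrt{\frac{\eta_iH_i}m}\preceq R^{a_1}\Big(\frac{t^{\min\{2-D,\,r\}}}m\Big)^{1/2}\le R^{a_1}t^q,\qquad a_1=\frac{r'}{2q}+\frac{\nu_0}2<1 .$$
Finally, use (4.4) with $\nu=a_2:=\min\{D,(2-q)_+\}<1$. Since $\Gamma\ge q$ and $\Gamma\ge2q-2+D$,
$$\frac{b_iH_i}m\preceq R^{a_2}\frac{t^{a_2-D}}m\le R^{a_2}t^q .$$
This proves (4.2) with $a=\max\{a_1,a_2\}$. □

### 4.3 Proofs of the upper bounds

*Proof of Theorem 1.* Put $\hat\beta=\hat\alpha-\alpha^0$. By Lemmas 1 and 2 and Propositions 3 and 4, with confidence $1-\delta$ we have $\Phi(\hat\beta)\preceq t^q$. Hence $\|g_{\hat\beta}\|_r\preceq t$. Since $U\ge2A$,
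$$|\pi_A(\hat f_{\mathbf z})-f_\rho^\tau|\le\min\{|f_{\hat\beta}|,U\}+|f_0-f_\rho^\tau|\le g_{\hat\beta}+3\zeta+e_0 .$$
We have $\zeta\le t$. As $e_0\le C$ and $r\le q$, we also have $\|e_0\|_r\le(C\,\mathbb Ee_0)^{1/q}\le Ct$. The quasi-triangle inequality now yields (2.5). □

*Proof of Proposition 1.* For $0<u\le1$,
$$\operatorname{Prob}\{0<\pm\sigma_xW<u\}\ge\operatorname{Prob}\{0<W<u\}\ge u/(2\pi).$$
So (2.1) holds with $q=2$ and constant $\gamma$. Sobolev extension and embedding provide $F\in H^s\cap L^\infty$. Theorem 1 applies with $r=2$ and $\Gamma=2+n/s$. □

## 5 Lower Bounds

This section proves Theorem 2. After a translation and a dilation, which affect only constants, we may assume that $X\supset[0,3]^n$. Put $X_0=[\frac14,\frac34]^n$, $X_1=[0,1]^n$ and $X_2=[2,3]^n$.

Fix a smooth $\varphi$ with values in $[0,1]$, supported in the interior of $X_1$ and equal to 1 on $X_0$. For an $n$-th power $N$, divide $X_1$ into $N$ equal cubes. For each cube $c$, let $\varphi_c$ be the rescaled copy of $\varphi$, and let $P_c$ be the uniform distribution on the rescaled copy of $X_0$. Put $\bar P=N^{-1}\sum_cP_c$. For every set $S$ of cubes,
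$$\Big\|\sum_{c\in S}\varphi_c\Big\|_{H^s}\le CN^{1/D}(|S|/N)^{1/2}.\tag{5.1}$$
For integer orders this follows from the disjointness of the supports. The general case follows by interpolation.

Let $c_0=\min\{\tau,1-\tau\}/16$ and $a,b\in(0,1]$. The measure with density
$$c_0b(q-1)\sum_{v\in\{0,a\}}|y-v|^{q-2}\mathbf 1_{\{|y-v|<1\}}$$
has mass $4c_0b$. Add atoms at $\pm3$ to obtain a probability measure $Q_0$ with $Q_0((-\infty,0))=\tau$. Both atoms have mass at least $12c_0$. Put
$$\kappa=Q_0((0,a))=2c_0ba^{q-1},\qquad Q_1=Q_0+\kappa(\delta_3-\delta_{-3}).$$
The $\tau$-quantiles of $Q_0$ and $Q_1$ are $0$ and $a$. Both measures satisfy (2.1) with $\gamma=c_0b$, and their Kullback–Leibler divergences are at most $C\kappa^2$.

### 5.1 The terms $2q-r$ and $2q-2+D$

Let $\eta\in(0,1]$, $a=N^{-1/D}$ and $b=\eta^{1/p}$. Let $\rho_X$ be $\eta\bar P$ plus mass $1-\eta$ spread uniformly on $X_2$. Given $S$, use the conditional law $Q_1$ on the cubes in $S$ and $Q_0$ on the other cubes. On $X_2$ use the version of $Q_0$ with $b=1$.

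The target is $a\sum_{c\in S}\varphi_c$, and $\|1/\gamma\|_p\le2^{1/p}/c_0$. By (5.1), all these distributions lie in $\mathscr P_A$ for large $A$.

Changing $S$ by one cube gives sample laws with divergence at most $Cm\eta^{1+2/p}a^{2q-2+D}$. Suppose that this is at most $1/2$. Their total variation distance is then at most $1/2$. Assouad's lemma [15, Theorem 2.12] states that in this situation any estimator $\hat S$ satisfies $\mathbb E|\hat S\triangle S|\ge N/4$ for some $S$. For that $S$, we have $|\hat S\triangle S|\ge N/8$ with probability at least $1/8$.

Apply this to $\hat S=\{c:P_c\{f_{\mathbf z}>a/2\}>1/2\}$. Each misclassified cube contributes at least $\eta(a/2)^r/(2N)$ to $\|f_{\mathbf z}-f_\rho^\tau\|_r^r$. So the error is at least $(\eta/16)^{1/r}a/2$ with probability at least $1/8$.

We make two choices of the parameters.

- Take $N=1$ and $\eta^{1+2/p}$ a small multiple of $1/m$. Since $r(1+2/p)=2q-r$, the error is at least of order $m^{-1/(2q-r)}$.
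- Take $\eta=1$ and $a^{2q-2+D}$ of the order of a small multiple of $1/m$. The error is at least of order $m^{-1/(2q-2+D)}$.

For $D\le3$ we have $q(D-1)+1\le2q-2+D$, so Theorem 2 is proved in that range.

### 5.2 The term $q(D-1)+1$

Let $D>3$, so that $\Gamma=q(D-1)+1$. We show that the constant target $a$ cannot be distinguished from a target that vanishes except on randomly placed spikes. The construction must also hide the event that several observations fall in the same spike.

Take $a=m^{-1/\Gamma-\epsilon}$ and $b=1$. Put $\theta_0=3\kappa/\tau\le1$, so that $\theta_0\asymp a^{q-1}$, and let $Q'=(Q_0+\delta_a)/2$. For $\theta\ge\theta_0$, consider the probability measure $(Q_0+\theta Q')/(1+\theta)$. It gives $(-\infty,a)$ the mass
$$(\tau+\kappa)\frac{1+\theta/2}{1+\theta}\le\tau,$$
and it gives $(a,\infty)$ mass at most $1-\tau$. So its $\tau$-quantile is $a$. It dominates $Q_0/2$, and hence satisfies (2.1) with $\gamma=c_0/2$.

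*The priors.* Let $\omega=m^{-1/k}$, where the integer $k$ is fixed so large that
$$\theta_0^2/\omega\to0,\qquad m^{-2\epsilon\Gamma/D}/\omega\to0 .$$
Choose $N\asymp m/\theta_0$, and put
$$\theta_1=\frac{\omega N}{2m}\asymp\frac\omega{\theta_0},\qquad G=\frac{2(k+1)m\theta_0}\omega .$$
Then $\theta_1\ge\theta_0$ for large $m$, and $G/N\asymp\theta_0^2/\omega\to0$. In this subsection implied constants may depend on $k$.

Under hypothesis $\iota\in\{0,1\}$, let $i$ range over those integers in $[1,k+1]$ with $i-1\equiv\iota\pmod2$. Draw independent Poisson variables $Z_{c,i}$ with means $\frac GN\binom k{i-1}i^{-2}e^{i\omega}$. Define
$$\theta_c=\iota\theta_0+\theta_1\sum_iiZ_{c,i},\qquad\mu=\frac1N\sum_cP_c\otimes(Q_0+\theta_cQ'),\qquad\rho=\frac\mu{\mu(Z)} .$$

We have $\mathbb E\theta_c^2=\mathcal O(\theta_0^2+\theta_1^2G/N)=o(1)$. So $N^{-1}\sum_c\theta_c^2\le1$ with probability tending to one. In that case $1\le\mu(Z)\le2$, $\rho_X\ge\bar P/2$ and $\|h\|_{L^2}^2\le2^{n+2}$.

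If $\iota=1$, the target equals $a$ on the support of $\rho_X$, and we extend it by a fixed cutoff. If $\iota=0$, it is $F=a\sum_{c\in S}\varphi_c$ with $S=\{c:\theta_c>0\}$. Here $\mathbb E|S|/N=\mathcal O(\theta_0^2/\omega)=o(1)$. By (5.1),
$$\mathbb E\|F\|_{H^s}^2=\mathcal O\big(a^2N^{2/D}\theta_0^2/\omega\big)=\mathcal O\big((ma^\Gamma)^{2/D}/\omega\big)=o(1).$$
Thus, with probability tending to one, $\rho\in\mathscr P_A$ for a constant $A$ independent of $k$, and $|S|\le N/4$ when $\iota=0$.

*Indistinguishability.* Given $\mu$, observe a Poisson process with intensity $2m\mu$. It is the superposition of a background process and of clusters. The background has intensity $2m\bar P\otimes(Q_0+\iota\theta_0Q')$. Each unit counted by $Z_{c,i}$ contributes one cluster, consisting of a Poisson$(i\omega)$ number of independent points with law $P_c\otimes Q'$.

Now average over the prior. By Poisson thinning, the numbers of clusters of size $l$ in cube $c$ are independent Poisson variables with means $M_l^\iota/N$, where
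$$M_l^\iota=G\frac{\omega^l}{l!}\sum_{i-1\equiv\iota}\binom k{i-1}i^{l-2}.$$
Consequently,
$$M_l^0-M_l^1=G\frac{\omega^l}{l!}\sum_{i=0}^k(-1)^i\binom ki(i+1)^{l-2}.$$
There are three cases.

- For $2\le l\le k+1$ the difference vanishes, being a $k$-th difference of a polynomial of degree less than $k$.
- For $l=1$ it equals $G\omega/(k+1)=2m\theta_0$. The clusters of size one form a Poisson process with intensity $M_1^\iota\bar P\otimes Q'$. Their union with the background therefore has the same law under both hypotheses.
- The expected number of clusters of size at least $k+2$ is $\mathcal O(G\omega^{k+2})=\mathcal O(\omega)$.

So the two laws of the observed process have total variation distance $o(1)$.

*Reduction to testing.* With probability tending to one, the process has at least $m$ points. Given this event and $\mu$, the first $m$ points in a random order form a sample from $\rho$. Compute $f_{\mathbf z}$ from them, and decide $\iota=1$ if $\bar P\{f_{\mathbf z}>a/2\}>1/2$.

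Under one of the hypotheses, this test errs with probability at least $1/2-o(1)$. On the likely events described above, an error forces $|f_{\mathbf z}-f_\rho^\tau|\ge a/2$ on a set of $\rho_X$-measure at least $1/8$. Hence some $\rho\in\mathscr P_A$ satisfies $\|f_{\mathbf z}-f_\rho^\tau\|_r\ge8^{-1/r}a/2$ with probability at least $1/2-o(1)$. This completes the proof of Theorem 2. □

## 6 Conclusion

Under the hypotheses of [13], the minimax exponent is $1/\Gamma$, whether or not the moment condition is kept. It is attained by an ℓ₁-regularized expansion in Gaussians of several widths, and in general it is not attained by (1.1). Three questions remain open.

- For $s<n/2$, we do not know whether a convex program attains the optimal exponent.
- We have not shown how to choose the parameters without knowing $s,p,q$.
- Our bounds differ by a power of $\log m$ for $s\ge n/3$, and by an arbitrarily small power of $m$ for $s<n/3$. The exact order of the minimax error is unknown.

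## 7 Appendix

This appendix proves the lower bound for algorithm (1.1).

*Proof of Theorem 3.* We keep $X_0,X_1,X_2,\varphi$ and $c_0$ from Section 5; the dilation multiplies $\sigma$ by a constant. "Likely" means with probability tending to one. Constants may depend on $\epsilon$ and on the exponents of $\sigma$ and $\lambda$. Write $f=f_{\mathbf z,\lambda,\sigma}$, and let $\mathcal E$ and $\mathcal E_{\mathbf z}$ be the expected and empirical pinball risks.

We take $y=F(x)+W$ with $|F|\le1$ and $W$ independent of $x$. With probability $1-c_0$ the noise $W$ is zero. Otherwise it has density $\frac{q-1}2|v|^{q-2}$ on $(-1,1)$. Then (2.1) holds with $\gamma=c_0/2$. The atom at zero gives, for every bounded $g$,
$$\mathcal E(g)-\mathcal E(F)\ge\big((1-c_0)\min\{\tau,1-\tau\}-c_0\big)\|g-F\|_1\ge c_0\|g-F\|_1 .\tag{7.1}$$
Comparing with the zero function in (1.1), we get
$$\sum_i|\alpha_i|\le2/\lambda,\qquad\|\partial^\nu f\|_\infty\le C_\nu\lambda^{-1}\sigma^{-|\nu|}.\tag{7.2}$$

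Put $\eta_0=m^{-1/(D+1)}$. Since $q>1$, and $|\pi_B(f)-F|\ge|\pi_1(f)-F|$ for $B\ge1$, it suffices to show that likely
$$\|\pi_1(f)-F\|_q^q\ge c\,\eta_0m^{-\epsilon}.\tag{7.3}$$

**Case 1: $\max\{\lambda,1/m\}\sigma^{-n}\ge\eta_0m^{-\epsilon/2}$.** Put $\eta=\eta_0m^{-\epsilon}$, so that
$$m\eta\sigma^n\le m^{-\epsilon/2}\max\{m\lambda,1\}.$$
Let $h=\eta$ on $X_1$ and $h=1-\eta$ on $X_2$. Let $F$ be a fixed smooth cutoff equal to 1 on $X_1$ and 0 on $X_2$. By (7.2), the centers at distance more than $\sigma\log m$ from $x$ contribute $o(1)$ to $f(x)$.

Suppose $m\lambda\le m^{\epsilon/4}$. The part of $X_1$ within $\sigma\log m$ of a sample point then has expected volume $\mathcal O(m\eta\sigma^n\log^nm)=o(1)$.

Suppose $m\lambda>m^{\epsilon/4}$. Given $x_i\in X_1$, the sum $\sum_lK^\sigma(x_l,x_i)$ has mean $o(m\lambda)$. By Bernstein's inequality it is likely less than $m\lambda$ for all $x_i\in X_1$. Deleting a nonzero coefficient at such a center would strictly lower the objective in (1.1). So all these coefficients vanish.

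In either situation, likely $|f|\le1/2$ on half of $X_1$. This gives (7.3).

**Case 2: $\max\{\lambda,1/m\}\sigma^{-n}<\eta_0m^{-\epsilon/2}$.** Put $\eta=\eta_0m^{-\epsilon/4}$. Then
$$\sigma^s\ge\eta_0,\qquad\lambda\sigma^{-n}\le\eta,\qquad m\eta\sigma^n\ge m^{\epsilon/4}.\tag{7.4}$$
Let $w=\sigma^{s/(k-s-1)}$, where the integer $k>s+1$ is fixed so large that
$$w^{k+1}=\sigma^sw^{s+2}\ge\eta_0m^{-\epsilon/8}.$$
Then $\eta=o(w^{k+1})$. Write $x=(x^{(1)},x')$, and define
$$f_1(x)=\sin^k(x^{(1)}/\sigma),\qquad E=\{x\in X_0:\operatorname{dist}(x^{(1)},\pi\sigma\mathbb Z)\le w\sigma\}.$$
With the one-dimensional version of the cutoff $\vartheta$ from Lemma 1, let
$$F(x)=f_1(x)\varphi(x)\sum_{j\in\mathbb Z}\vartheta\Big(\frac{x^{(1)}-j\pi\sigma}{2w\sigma}\Big).$$
Then $F=f_1$ on $E$, and $|\partial^\nu F|\le C_\nu w^k(w\sigma)^{-|\nu|}$. By interpolation, $\|F\|_{H^s}\le Cw^k(w\sigma)^{-s}=Cw\to0$.

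Let $h=1$ on $E$ and $h=\eta$ on $X_1\setminus E$, and spread the remaining mass uniformly on $X_2$. The resulting distribution lies in $\mathscr P_A$ for large $m$. We show that $f$ fits $F$ closely on $E$, and that this forces a much larger error nearby.

*Step 1: a competitor.* There is a trigonometric polynomial $G$ with $|G|\le C$ and
$$f_1=\sigma^{-n}\int_{\mathbb R^n}G(u)K^\sigma(\cdot,u)\,du .$$
Let $f_2$ be the same integral taken over $X_1$. Then $|f_2|\le C$. Up to an error $Ce^{-c/\sigma^2}$, the function $f_2$ equals $f_1$ on $X_0$ and 0 on $X_2$.

We discretize $f_2$ by the norming set argument of [17, Chapter 3]. Fix a large integer $l$, and partition $X_1$ into cubes $Q$ of side comparable to $\sigma m^{-\epsilon/(8n)}$. Split each $Q$ into a fixed large number of equal subcubes. By (7.4), likely every subcube contains a sample point. Markov's inequality for derivatives of polynomials then gives $\sup_Q|P|\le2\max_{x_i\in Q}|P(x_i)|$ for all $P$ of degree less than $l$.

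By the Hahn–Banach theorem there are coefficients $\tilde\alpha_i$ such that, for all these $P$,
$$\sum_{x_i\in Q}\tilde\alpha_iP(x_i)=\sigma^{-n}\int_QGP,\qquad\sum_{x_i\in Q}|\tilde\alpha_i|\le C\sigma^{-n}|Q| .$$
Put $\tilde f=\sum_i\tilde\alpha_iK^\sigma(\cdot,x_i)$. Taylor expansion of $K^\sigma(x,\cdot)$ on each $Q$ gives
$$\|\tilde f-f_2\|_\infty\le C\sigma^{-n}m^{-l\epsilon/(8n)}\le1/m$$
if $l$ is large. Likely at most $2m\eta$ sample points lie in $X_1\setminus E$. Since $|y|\le2$, the minimality of $f$ yields
$$\mathcal E_{\mathbf z}(\pi_2(f))-\mathcal E_{\mathbf z}(F)\le\mathbb E_{\mathbf z}|\tilde f-F|+C\lambda\sigma^{-n}\le C\eta .\tag{7.5}$$

*Step 2: accuracy on $E$.* The ball of radius $R$ in $C^l([0,3]^n)$ has a uniform $u$-net of log-cardinality at most $C_l(R/u)^{n/l}$ [8]. By (7.2) and (7.4), for large $l$ the function $f$ lies within $1/m$ of a deterministic set of log-cardinality at most
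$$C\sigma^{-n}(m/\lambda)^{n/l}\le m\eta .$$
For $g$ in this set, consider $\xi=L_\tau(\pi_2(g(x))-y)-L_\tau(F(x)-y)$. It satisfies $|\xi|\le3$ and, by (7.1), $\mathbb E\xi^2\le C\,\mathbb E\xi$. By Bernstein's inequality, likely $\mathbb E\xi\le2\mathbb E_{\mathbf z}\xi+C\eta$ for all such $g$. Combining this with (7.1) and (7.5), we get
$$\int_E|\pi_2(f)-f_1|\,dx\le C\eta=o(w^{k+1}).\tag{7.6}$$

*Step 3: growth away from $E$.* Consider the pairs $(j,x')$ with $j\pi\sigma\in[\frac13,\frac23]$ and $x'\in[\frac14,\frac34]^{n-1}$. Their total measure, counting in $j$ and Lebesgue in $x'$, is comparable to $1/\sigma$. For each pair put $\psi(v)=f(\sigma(j\pi+v),x')$. By (7.6), at least half of the pairs satisfy, uniformly,
$$\int_{-w}^w|\pi_2(\psi(v))-(-1)^{jk}\sin^kv|\,dv=o(w^{k+1}).$$

Fix such a pair. By averaging, there is $v_0\in[-w,0]$ such that the integrand is $o(w^k)$ at all the points $v_0+iw/k$ with $0\le i\le k$. The projection is inactive at these points. The $k$-th difference of $\psi$ on them therefore has modulus $(k!+o(1))(w/k)^k$. So $|\psi^{(k)}(v_1)|\ge1/2$ for some $|v_1|\le w$.

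Let $\omega$ be a negative power of $m$, with exponent so close to zero that $w=o(\omega)$ and $\omega^{kq+1}\ge m^{-\epsilon/4}$. By (7.2), $|\psi^{(l)}|\le C_l/\lambda$ for every $l$. Hence, on $[v_1-\omega,v_1+\omega]$, the function $\psi$ is within $o(\omega^k)$ of its Taylor polynomial at $v_1$ of a sufficiently large fixed degree.

After rescaling to $[-1,1]$, this polynomial has a coefficient of modulus at least $\omega^k/(2\,k!)$. By Remez's inequality [5], the coefficients of a polynomial of fixed degree are bounded by a constant times its supremum on any subset of $[-1,1]$ of measure 1. So the polynomial has modulus at least $c\omega^k$ on half of the interval.

On the other hand, $|F|\le Cw^k=o(\omega^k)$. The intervals belonging to different $j$ are disjoint. Thus $|\pi_1(f)-F|\ge c\omega^k$ on a subset of $X_1$ of volume at least $c\omega$. As $h\ge\eta$ on $X_1$,
$$\|\pi_1(f)-F\|_q^q\ge c\,\eta\,\omega^{kq+1}\ge c\,\eta_0m^{-\epsilon/2},$$
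which proves (7.3). □

The facts on thinning and superposition of Poisson processes used in Section 5.2 can be found in [7].
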